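# On the Number of Labels Needed for Strictly Proper Second-Order Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidential regression methods express epistemic uncertainty through a distribution over Gaussian distributions. Bengs, Hüllermeier and Waegeman have argued that no loss comparing such a prediction with one observed label rewards the learner for reporting it faithfully. We determine how far this impossibility extends when the loss may use $k$ independent labels of the same instance. For outcomes in $\mathbb R^d$, the threshold is exactly $k=d+1$. With $d$ labels, no loss can separate certain pairs of beliefs whose Wasserstein distance is arbitrarily close to its maximum, and whose epistemic uncertainties differ by an arbitrary amount. With $k\ge d+1$ labels, the logarithmic loss penalises every misreport at distance $\varepsilon$ by at least $c\,\varepsilon^2\exp(-C/(k\varepsilon^2))$. The constants depend only on $d$, the exponent has the optimal order, and no assumption is made on the support, tails or smoothness of the belief.

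## 1 Introduction

A probabilistic regression model describes the noise in an outcome by a distribution $p$, most often a Gaussian. To express that $p$ is itself uncertain, a second-order learner predicts a distribution $Q$ over Gaussians. This is the approach of deep evidential regression (Amini et al., 2020) and of its multivariate relatives (Malinin et al., 2020; Meinert and Lavin, 2021).

Can a loss function make such a learner honest? Bengs et al. (2023) formalise this question by means of second-order scoring rules, and reach a negative conclusion for losses that see one label. They attribute the failure to the gap between a second-order prediction and a single outcome, and suggest that observations of $p$ itself would be needed to close it.

Repeated labels lie between these two kinds of feedback. Frongillo et al. (2015) show that two labels elicit a Dirichlet belief, and Johnson et al. (2024) use pairs of labels to learn epistemic variances. More labels reveal higher moments (Azrieli et al., 2025), and $2m-1$ labels identify a belief among those with at most $m$ atoms (Vandermeulen and Scott, 2019). For unrestricted beliefs in classification, Ahdritz et al. (2024) recover $Q$ up to a Wasserstein error of order $k^{-1/2}$. In that setting no finite $k$ gives strict propriety, since $k$ labels determine only finitely many moments.

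In this paper, we settle the question for unrestricted beliefs over Gaussians on $\mathbb R^d$. The impossibility persists up to $d$ labels, where the failure is still as large as it can be (Theorem 4.1). With one more label, the penalty for a misreport is bounded below in terms of its size alone (Theorem 5.2). We determine this penalty up to constants in the exponent, jointly in the size of the misreport and the number of labels (Theorem 5.3).

The closest mathematical work concerns mixture models. That one label does not identify a normal location-scale mixture goes back to Teicher (1960). Bare identifiability from $d+1$ labels follows from the classical Laplace transform argument for exponential families (Barndorff-Nielsen, 1965), and we do not claim it as new. Quantitative results are known for location mixtures with fixed noise (Nguyen, 2013) and for Wishart mixtures with a smooth mixing density (Haff et al., 2011). Our bound lets mean and covariance vary together over the whole parameter space, under an arbitrary mixing measure. On the negative side, Cai et al. (2015) show that the Gaussian entropy cannot be estimated consistently when the dimension exceeds the sample size. Refuting strict propriety requires label distributions that agree *exactly*, which is what we construct.

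## 2 Setting and Notation

We fix an instance and omit it from the notation. The outcome space is $\mathcal Y=\mathbb R^d$. For a signed measure $\nu$, we write $\|\nu\|$ for the total mass of $|\nu|$ and $g_*\nu$ for its image under a map $g$. For probability measures, $\mathrm{TV}(p,p')=\frac12\|p-p'\|$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

**First-order and second-order predictions.** The first-order model is
$$\mathcal G=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d,\ \Sigma\succ0\},$$
and $\mathcal Q$ is the set of all Borel probability measures on $\mathcal G$. We compare second-order distributions by the Wasserstein distance
$$W(Q,Q')=\inf\ \mathbb E\,\mathrm{TV}(p,p'),$$
where the infimum is over couplings of $p\sim Q$ and $p'\sim Q'$. This distance does not depend on the units of measurement, and $W(Q,Q')\le \mathrm{TV}(Q,Q')\le1$.

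**Repeated labels.** Given the ground truth $p$, the labels $Y_1,\dots,Y_k$ are independent with law $p$. A learner with belief $Q$ therefore expects them to follow
$$Q^{(k)}=\int p^{\otimes k}\,dQ(p).$$
We use the same notation for signed measures on $\mathcal G$. For compactly supported $Q$, the usual measures of aleatoric and epistemic uncertainty are finite and given by
$$\mathrm{AU}(Q)=\tfrac12\,\mathbb E_Q\log\det(2\pi e\Sigma),\qquad \mathrm{EU}(Q)=\mathrm{Ent}(Q^{(1)})-\mathrm{AU}(Q),$$
where $\mathrm{Ent}$ is differential entropy.

**Example 2.1 (Evidential predictions).** Let $k\ge d+1$, $m\in\mathbb R^d$ and $\Psi\succ0$. We denote by $\Pi_{m,\Psi}\in\mathcal Q$ the normal-inverse Wishart distribution under which
$$\Sigma^{-1}\sim\mathrm{Wishart}_d(k-1,\Psi^{-1}),\qquad \mu\mid\Sigma\sim\mathcal N(m,\Sigma/k).$$
For $d=1$, this is a normal-inverse gamma distribution.

## 3 Scoring Rules for Repeated Labels

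The following definition extends that of Bengs et al. (2023), which is the case $k=1$.

**Definition 3.1.** A *$k$-label loss* is a function $L:\mathcal Q\times\mathcal Y^k\to\mathbb R$ for which the *regret*
$$\mathrm{Reg}(\hat Q,Q)=\int\big(L(\hat Q,\mathbf y)-L(Q,\mathbf y)\big)\,dQ^{(k)}(\mathbf y)$$
exists in $[-\infty,\infty]$ for all $\hat Q,Q$. It is *proper* if the regret is always non-negative, and *strictly proper* if the regret is positive whenever $\hat Q\ne Q$.

When the scoring rule $S_2(\hat Q,Q)=\int L(\hat Q,\cdot)\,dQ^{(k)}$ is finite, the regret equals $S_2(\hat Q,Q)-S_2(Q,Q)$. Working with the difference avoids tail assumptions on $Q$.

**Example 3.2 (Logarithmic loss).** Let
$$L^{\log}(Q,\mathbf y)=-\log\int\prod_{l=1}^kp(y_l)\,dQ(p),$$
with value $0$ on the Lebesgue null set where the integral is infinite. Its regret is $\mathrm{KL}(Q^{(k)}\,\|\,\hat Q^{(k)})$.

The next observation is standard; see Lemma 1 of Frongillo et al. (2015) for one label.

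**Lemma 3.3.** *If $Q^{(k)}=Q'^{(k)}$, then every proper $k$-label loss has $\mathrm{Reg}(Q',Q)=0$. A strictly proper $k$-label loss exists on a subclass of $\mathcal Q$ iff $Q\mapsto Q^{(k)}$ is injective on that subclass.*

*Proof.* Equality of the label distributions gives $\mathrm{Reg}(Q',Q)=-\mathrm{Reg}(Q,Q')$, and both regrets are non-negative. If the map is injective, $L^{\log}$ is strictly proper. ∎

## 4 Non-existence with at Most $d$ Labels

A failure of injectivity might be harmless if it confused only similar beliefs. We show that $d$ labels confuse beliefs that are almost as far apart as possible.

**Theorem 4.1.** *For every $\varepsilon>0$ there are compactly supported $Q,Q'\in\mathcal Q$ with $Q^{(d)}=Q'^{(d)}$ such that*
$$W(Q,Q')\ge1-\varepsilon,\qquad \mathrm{AU}(Q)-\mathrm{AU}(Q')=\mathrm{EU}(Q')-\mathrm{EU}(Q)\ge1/\varepsilon .$$
*Hence, for $k\le d$, every proper $k$-label loss lets a learner with belief $Q$ report $Q'$ at no cost.*

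We first construct signed measures that are invisible to $d$ labels. We then average them over volume-preserving affine maps, which preserves invisibility and almost completely separates their positive and negative parts by entropy.

*Proof.* **Step 1: Invisible measures.** Use $\mu_i$ and $\Sigma_{ij}$, $i\le j$, as coordinates on $\mathcal G$. Let $\partial_\Sigma$ be the symmetric matrix of operators $\frac{1+\delta_{ij}}2\,\partial/\partial\Sigma_{ij}$, and put
$$\mathcal D=\det\Big(\partial_\Sigma-\frac1{2d}\,\partial_\mu\partial_\mu^\top\Big).$$
The characteristic function of $\mathcal N(\mu,\Sigma)^{\otimes d}$ at $(t_1,\dots,t_d)$ is
$$\exp\Big(i\sum_l t_l^\top\mu-\tfrac12\sum_l t_l^\top\Sigma t_l\Big).$$
Applying $\mathcal D$ multiplies it by $\det\big(-\frac12\sum_l(t_l-\bar t)(t_l-\bar t)^\top\big)$, where $\bar t=\frac1d\sum_l t_l$. This determinant vanishes, because the $d$ vectors $t_l-\bar t$ sum to zero.

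Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$. Integration by parts shows that, for every $\chi\in C_c^\infty(\mathcal G)$,
$$\nu=(\mathcal D^*\chi)\,d\mu\,d\Sigma\qquad\text{satisfies}\qquad\nu^{(d)}=0. \tag{1}$$
In particular, $\nu$ has total mass zero.

**Step 2: The distribution of the entropy.** Let $H$ be the group of maps $y\mapsto m+\Lambda y$, where $\Lambda$ is lower triangular with positive diagonal and determinant one. By the Cholesky decomposition,
$$(h,u)\mapsto h_*\mathcal N(0,e^{u/d}I)$$
is a diffeomorphism from $H\times\mathbb R$ onto $\mathcal G$, with $u=\log\det\Sigma$.

The Cayley identity for symmetric matrices (Gårding, 1948; see also Caracciolo et al., 2013) states that
$$\det(\partial_\Sigma)(\det\Sigma)^s=b(s)(\det\Sigma)^{s-1},\qquad b(s)=\prod_{j=0}^{d-1}\Big(s+\frac j2\Big).$$
Consequently, $\mathcal D[f(u)]=e^{-u}\,(b(\partial_u)f)(u)$ for every smooth $f$. Indeed, at a given point both sides are linear in $f(u),\dots,f^{(d)}(u)$, and they agree for all exponentials.

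Given $\psi\in C_c^\infty(\mathbb R)$, the product coordinates allow us to choose $\chi$ such that the $u$-marginal of $e^{-u}\chi\,d\mu\,d\Sigma$ has density $\psi$. Then $\int f(u)\,d\nu=\int\psi\,b(\partial_u)f\,du$, so the $u$-marginal of $\nu$ has density $b(-\partial_u)\psi$.

Fix a smooth $\psi_0$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$ and is monotone on the two remaining intervals. For $T\ge1$, take $\psi(u)=\psi_0(u/T)/b'(0)$. We have $b(0)=0$, and the $j$th derivative of $\psi$ has $L^1$ norm $O(T^{1-j})$. Hence
$$\|b(-\partial_u)\psi-(\alpha-\alpha')\|_{L^1}\le C/T, \tag{2}$$
where $\alpha$ and $\alpha'$ are the positive and negative parts of $-\psi_0'(u/T)/T$. These are probability densities on $[T,2T]$ and $[-2T,-T]$, respectively.

**Step 3: Averaging.** The group $H$ is solvable and therefore amenable. It thus satisfies Reiter's condition (Reiter and Stegeman, 2000, Chapter 8): for each compact $E\subset H$ and $\delta>0$, there is a compactly supported probability measure $\lambda$ on $H$ such that
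$$\|\lambda h-\lambda\|\le\delta\qquad\text{for all }h\in E,$$
where $\lambda h$ is the right translate of $\lambda$. Choose $E$ such that $E\times[-2T,2T]$ supports $\nu$, and take $\delta=1/(T\|\nu\|)$.

Each $g\in H$ acts on $\mathcal G$ by $(h,u)\mapsto(gh,u)$. Define
$$\tilde\nu=\int g_*\nu\,d\lambda(g)=\int(\lambda h)\otimes\delta_u\,d\nu(h,u).$$
The measure $(g_*\nu)^{(d)}$ is obtained from $\nu^{(d)}$ by applying $g$ to each label, so $\tilde\nu^{(d)}=0$ by (1). By (2) and the choice of $\lambda$,
$$\tilde\nu=\lambda\otimes\alpha-\lambda\otimes\alpha'+\tau,\qquad\|\tau\|\le C/T.$$
Here $\tau$ has mass zero and compact support in $\{|u|\le2T\}$. Set
$$Q=\frac{\lambda\otimes\alpha+\tau^+}{1+\|\tau\|/2},\qquad Q'=\frac{\lambda\otimes\alpha'+\tau^-}{1+\|\tau\|/2}.$$
These are compactly supported probability measures whose difference is a multiple of $\tilde\nu$. Thus $Q^{(d)}=Q'^{(d)}$.

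**Step 4: Separation.** Both measures are supported in $\{|u|\le2T\}$, and both $Q(u\ge T)$ and $Q'(u\le-T)$ are at least $1-C/T$. It follows that $\mathrm{AU}(Q)-\mathrm{AU}(Q')\ge T-C$. Since $Q^{(1)}=Q'^{(1)}$, this difference equals $\mathrm{EU}(Q')-\mathrm{EU}(Q)$.

Suppose $u(p)\ge T$ and $u(p')\le-T$, and put $s=e^{T/(2d)}$. Then $\Sigma'^{-1}\Sigma$ has an eigenvalue of at least $s^4$. So some linear functional has a standard deviation at least $s^2$ times larger under $p$ than under $p'$. Consider the event that this functional lies within $s$ of its $p'$-standard deviations of its $p'$-mean. Its probability is at least $1-s^{-2}$ under $p'$ and at most $s^{-1}$ under $p$. Hence $\mathrm{TV}(p,p')\ge1-2/s$.

Every coupling of $Q$ and $Q'$ gives such pairs probability at least $1-C/T$. Taking $T$ large proves both inequalities. The last assertion follows by marginalisation and Lemma 3.3. ∎

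The construction uses very ill-conditioned covariances when $d\ge2$. The following example shows that the number of labels must grow linearly in $d$ even for well-conditioned ones.

**Example 4.2 (Rotations and reflections).** Let $d=2j$. For $U\in O(j)$, let $p_U$ be the law of
$$(X,X')=\Big(X,\ \tfrac12U^\top X+\tfrac{\sqrt3}2Z\Big),$$
where $X,Z$ are independent standard Gaussian vectors in $\mathbb R^j$. Its covariance has eigenvalues $\frac12$ and $\frac32$. Let $Q$ and $Q'$ draw $U$ uniformly subject to $\det U=1$ and $\det U=-1$, respectively.

If $k<j$, some reflection $F$ fixes $X_1,\dots,X_k$. Replacing $U^\top$ by $U^\top F$ exchanges the two beliefs and leaves the labels unchanged, so $Q^{(k)}=Q'^{(k)}$.

If $\det U=-\det U'$, then $UU'^\top$ has a unit eigenvector $x$ with eigenvalue $-1$. The variables $x^\top X$ and $x^\top UX'$ have correlation $\frac12$ under $p_U$ and $-\frac12$ under $p_{U'}$. Their signs agree with probabilities $\frac23$ and $\frac13$, so $W(Q,Q')\ge\frac13$.

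## 5 Existence with $d+1$ Labels

### 5.1 A Uniform Penalty for Misreporting

The main tool is a signed mixture of the distributions in Example 2.1 that is non-negative and, for large $N$, much more concentrated than its components. It is constructed in the appendix.

**Lemma 5.1.** *Let $k\ge d+1$ and $N\ge d+2$ be integers. There are $p_0\in\mathcal G$ and a signed measure $a$ on pairs $(m,\Psi)$ with $\|a\|\le e^{CN}$, such that $R=\int\Pi_{m,\Psi}\,da(m,\Psi)$ is a probability measure and*
$$\mathbb E_{p\sim R}\,\mathrm{TV}(p,p_0)\le C/\sqrt{kN}.$$

Affine equivariance turns this statement about one Gaussian into a statement about all beliefs.

**Theorem 5.2.** *Let $k\ge d+1$. For all $Q,Q'\in\mathcal Q$ and all integers $N\ge d+2$,*
$$W(Q,Q')\le\frac C{\sqrt{kN}}+e^{CN}\,\mathrm{TV}\big(Q^{(k)},Q'^{(k)}\big). \tag{3}$$
*In particular, $L^{\log}$ is strictly proper on $\mathcal Q$, and $W(\hat Q,Q)\ge\varepsilon>0$ implies*
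$$\mathrm{Reg}(\hat Q,Q)\ge c\,\varepsilon^2\exp\Big(-\frac C{k\varepsilon^2}\Big). \tag{4}$$

*Proof.* **Step 1: Labels as affine maps.** We use the structural representation of Fraser (1968). Let $G$ be the group of invertible affine maps of $\mathbb R^d$, and let $\gamma=\mathcal N(0,I)$. The stabiliser of $\gamma$ in $G$ is $O(d)$.

Let $\bar Y$ be the mean of the labels and $S=\sum_l(Y_l-\bar Y)(Y_l-\bar Y)^\top$. Since $k\ge d+1$, the matrix $S$ is almost surely invertible. With an independent uniform $U\in O(d)$, define $\hat g\in G$ by
$$\hat g(y)=\bar Y+S^{1/2}Uy.$$
Write $\xi$ for this random map when the ground truth is $\gamma$. Under the ground truth $g_*\gamma$, the map $\hat g$ has the law of $g\xi$. This is because $(ASA^\top)^{1/2}$ and $AS^{1/2}$ differ by an orthogonal factor on the right, which $U$ absorbs. In particular, $o\xi$ has the law of $\xi$ for every $o\in O(d)$.

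We can write $\xi(y)=Z+By$, where $Z\sim\mathcal N(0,I/k)$ is independent of $B$ and $B^\top B\sim\mathrm{Wishart}_d(k-1,I)$. Then
$$(\xi^{-1})_*\gamma=\mathcal N\big(-B^{-1}Z,\ (B^\top B)^{-1}\big).$$
Identifying $(m,\Psi)$ with the map $h(y)=m+\Psi^{1/2}y$, we obtain
$$(h\xi^{-1})_*\gamma\sim\Pi_{m,\Psi}. \tag{5}$$

**Step 2: Lifting the mixture.** Take $a$, $R$ and $p_0$ from Lemma 5.1, and define the signed measure
$$\beta=\int\mathrm{Law}(h\xi^{-1})\,da(h)$$
on $G$. It is invariant under right multiplication by $O(d)$. By (5), its image under $\kappa\mapsto\kappa_*\gamma$ is $R$.

The $\beta$-integral of a bounded function is therefore the $R$-integral of its average over cosets $\kappa O(d)$. Since $R$ is a probability measure, so is $\beta$.

**Step 3: Reconstructing the belief.** Associate with $\hat g$ the signed measure
$$\Phi(\hat g)=\int\delta_{(\hat gh^{-1})_*p_0}\,da(h)$$
on $\mathcal G$, whose norm is at most $\|a\|$. Let $\tilde Q$ be its expectation when the labels follow $Q^{(k)}$, and define $\tilde Q'$ likewise. Then
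$$\|\tilde Q-\tilde Q'\|\le\|a\|\,\|Q^{(k)}-Q'^{(k)}\|. \tag{6}$$

Condition on the ground truth $p=g_*\gamma$, where $g(y)=\mu+\Sigma^{1/2}y$. The map $\hat gh^{-1}$ has the law of $g(h\xi^{-1})^{-1}$. So the conditional expectation of $\Phi(\hat g)$ is the law of $(g\kappa^{-1})_*p_0$ with $\kappa\sim\beta$.

Thus $\tilde Q$ is a probability measure, and this description couples it with $Q$. As total variation is invariant under invertible affine maps,
$$W(Q,\tilde Q)\le\mathbb E\,\mathrm{TV}\big(g_*\gamma,(g\kappa^{-1})_*p_0\big)=\mathbb E\,\mathrm{TV}(\kappa_*\gamma,p_0)\le C/\sqrt{kN}.$$
The same holds for $Q'$. The triangle inequality and (6) now give (3).

Finally, choose $N\le C(1+1/(k\varepsilon^2))$ so that the first term of (3) is at most $\varepsilon/2$. Then $\mathrm{TV}(Q^{(k)},\hat Q^{(k)})\ge\frac\varepsilon2e^{-CN}$, and Pinsker's inequality gives (4). ∎

For scalar regression, two labels thus suffice to elicit every distribution over $(\mu,\sigma^2)$. If a bounded loss is preferred, the Gaussian kernel score (Gneiting and Raftery, 2007) applied to $Q^{(d+1)}$ is also strictly proper, although we do not claim (4) for it.

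### 5.2 Optimality

The exponential factor in (4) is a limitation of the labels themselves. To show this, we use the oscillating perturbations familiar from deconvolution (Fan, 1991).

**Theorem 5.3.** *Let $k\ge1$ and $0<\varepsilon\le\frac18$, and put*
$$\delta=\min\Big\{2\varepsilon,\ \exp\Big(-\frac1{32(k+1)\varepsilon^2}\Big)\Big\}.$$
*There are $Q_+,Q_-\in\mathcal Q$ with $W(Q_+,Q_-)\ge\varepsilon$ such that every proper $k$-label loss satisfies*
$$\mathrm{Reg}(Q_-,Q_+)\le2\delta\int|L(Q_-,\cdot)-L(Q_+,\cdot)|\,dP,$$
*where $P=\frac12(Q_+^{(k)}+Q_-^{(k)})$. The right-hand side is at most $2\delta$ for $L^{\log}$ and for every loss with values in $[0,1]$.*

*Proof.* It suffices to find $Q_\pm$ at distance at least $\varepsilon$ such that $dQ_\pm^{(k)}=(1\pm r)\,dP$ with $|r|\le\delta$. Indeed, if the integral in the statement is finite, propriety then gives
$$\mathrm{Reg}(Q_-,Q_+)\le\mathrm{Reg}(Q_-,Q_+)+\mathrm{Reg}(Q_+,Q_-)=2\int r\,\big(L(Q_-,\cdot)-L(Q_+,\cdot)\big)\,dP.$$
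For $L^{\log}$, the two losses differ by at most $\log\frac{1+\delta}{1-\delta}<1$.

*Case (i): $\delta=2\varepsilon$.* Choose $p,p'\in\mathcal G$ with $\mathrm{TV}(p,p')\ge\frac12$, and let $Q_\pm=(\frac12\pm\varepsilon)\delta_p+(\frac12\mp\varepsilon)\delta_{p'}$. Then $|r|\le2\varepsilon$. Every coupling moves mass at least $2\varepsilon$, so $W\ge\varepsilon$.

*Case (ii): $\delta<2\varepsilon$.* Put $t=1/(4\varepsilon)\ge2$ and $p_s=\mathcal N(se_1,I)$. Under $Q_\pm$, let $s$ have density $1\pm\sin(ts)$ with respect to $\mathcal N(0,1)$.

Then $r$ is the posterior mean of $\sin(ts)$ under the prior $\mathcal N(0,1)$. The posterior is Gaussian with variance $1/(k+1)$, so $|r|\le e^{-t^2/(2(k+1))}=\delta$.

Moreover, $\mathrm{TV}(p_s,p_{s'})\ge\frac13\min\{1,|s-s'|\}$, which implies $|\sin(ts)-\sin(ts')|\le3t\,\mathrm{TV}(p_s,p_{s'})$. Therefore
$$W(Q_+,Q_-)\ge\frac{\mathbb E_{Q_+}\sin(ts)-\mathbb E_{Q_-}\sin(ts)}{3t}=\frac{1-e^{-2t^2}}{3t}\ge\varepsilon.\qquad∎$$

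Our three theorems combine as follows.

**Corollary 5.4.** *Let $\omega_k(\varepsilon)$ be the infimum of the regret of $L^{\log}$ over all pairs with $W(\hat Q,Q)\ge\varepsilon$. If $k\le d$, then $\omega_k(\varepsilon)=0$ for every $\varepsilon<1$. If $k\ge d+1$ and $0<\varepsilon\le\frac18$, then, up to factors depending only on $d$,*
$$\log\frac1{\omega_k(\varepsilon)}\asymp\log\frac1\varepsilon+\frac1{k\varepsilon^2}.$$

### 5.3 Structured Covariances

When $d$ is large, restricting the first-order model can reduce the number of labels. Let $\Gamma$ be a graph on $\{1,\dots,d\}$. Let $\mathcal G_\Gamma$ consist of the Gaussians with $(\Sigma^{-1})_{ij}=0$ for all non-adjacent $i\ne j$.

The *generic completion rank* $r(\Gamma)$ is the least $r$ for which the diagonal and edge entries of $XX^\top$, $X\in\mathbb R^{d\times r}$, fill a set with non-empty interior.

**Proposition 5.5.** *A strictly proper $k$-label loss for all distributions on $\mathcal G_\Gamma$ exists iff $k\ge r(\Gamma)+1$.*

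*Proof.* The joint density of the labels is $\exp(\langle\theta,s(\mathbf y)\rangle-kA(\theta))$, with $\theta$ ranging over an open set. The statistic $s$ consists of $\sum_l y_l$ and the diagonal and edge entries of $\sum_l y_ly_l^\top$.

An invertible polynomial change of variables turns $s$ into $\bar Y$ and the corresponding entries of $S$. Here $\bar Y$ is free, and $S$ ranges over all $XX^\top$ with $X\in\mathbb R^{d\times(k-1)}$. So the image of $s$ has non-empty interior iff $k\ge r(\Gamma)+1$.

Suppose it does, and let $Q^{(k)}=Q'^{(k)}$. The Laplace transforms of $e^{-kA}Q$ and $e^{-kA}Q'$ are finite and equal at $s(\mathbf y)$ for almost every $\mathbf y$. By Sard's theorem, $s$ is a submersion somewhere, so they are finite and equal almost everywhere on a ball. By convexity and continuity, this holds throughout the ball. Uniqueness of Laplace transforms gives $Q=Q'$.

Otherwise, the image is a semialgebraic set with empty interior, so a non-zero polynomial $f$ vanishes on it. For any non-zero test function $\chi$, the measure $\nu=e^{kA}\,(f(-\partial_\theta)\chi)\,d\theta$ is non-zero, and integration by parts gives $\nu^{(k)}=0$. Its normalised positive and negative parts are distinct beliefs with the same label distribution.

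In both cases, Lemma 3.3 applies. ∎

This rank equals $1$ for the empty graph, $2$ for other forests and $3$ for two-dimensional rectangular grids, and it is at most $4$ for planar graphs (Gross and Sullivant, 2018). Diagonal covariances therefore need exactly two labels, Markov chains three, and Markov random fields on an image grid four, however large $d$ is.

## 6 Conclusion

In Gaussian regression, the impossibility raised by Bengs et al. (2023) extends from one label to exactly $d$ labels. Up to that point, a learner can reclassify an arbitrary amount of aleatoric uncertainty as epistemic without any proper loss noticing. From $d+1$ labels on, every belief can be elicited without observing the first-order distribution. The worst-case penalty is polynomial in the size $\varepsilon$ of a misreport when $\varepsilon\gtrsim k^{-1/2}$, and it decays exponentially in $1/(k\varepsilon^2)$ below that scale.

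We have not determined how the constants depend on $d$. It also remains open whether the dimension-free separation of Example 4.2 persists for well-conditioned covariances when $d/2\le k\le d$.

## Appendix: Missing Proof of Section 5

### Proof of Lemma 5.1

The distributions $\Pi_{m,\Psi}$ form an exponential family, so differentiating in their parameters multiplies the unnormalised density by a polynomial. We choose a sharply peaked polynomial, a Jackson kernel. The cost of differentiation is controlled by repeated convolution of uniform distributions, as in Hörmander (1983, Section 1.3).

**Step 1: Coordinates.** Put $n=k-1\ge d$ and $D=d(d+3)/2$. Parameterise $\mathcal G$ by
$$\theta=(\eta,\Omega)\in\mathbb R^D,\qquad\Omega=\Sigma^{-1},\quad\eta=\sqrt k\,\Omega\mu,$$
using the entries of $\Omega$ on and above the diagonal. With $z=\sqrt k\,m$ and $V=\Psi+zz^\top$, the Lebesgue density of $\Pi_{m,\Psi}$ on $\{\Omega\succ0\}$ is
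$$\frac{(\det\Psi)^{n/2}(\det\Omega)^{(n-d-2)/2}}{(2\pi)^{d/2}\,2^{dn/2}\,\Gamma_d(n/2)}\exp\Big(-\tfrac12\eta^\top\Omega^{-1}\eta+z^\top\eta-\tfrac12\operatorname{tr}(V\Omega)\Big), \tag{7}$$
where $\Gamma_d$ is the multivariate gamma function.

Define $v\in\mathbb R^D$ by $\langle v,\theta\rangle=z^\top\eta-\frac12\operatorname{tr}((V-I)\Omega)$, and denote (7) by $\pi_v(\theta)$. Fix $c_0>0$ such that every $|v|\le c_0$ corresponds to a pair with $\Psi\succeq I/2$.

Set
$$M=n-d-2+2N,\qquad\ell=\sqrt{NM},\qquad\rho=\sqrt{M/N}.$$
Then $n+N\le M\le n+2N$, so that $M\ge\max\{k,4\}$ and $N\le\ell\le M$. Let $\theta_0=(0,MI)$, which represents $p_0=\mathcal N(0,I/M)$, and write $x=\theta-\theta_0$. Define
$$F(\eta,\Omega)=\tfrac12\big(\eta^\top\Omega^{-1}\eta+\operatorname{tr}\Omega-\log\det\Omega-d\big),$$
with $F=\infty$ unless $\Omega\succ0$. For $\Omega\succ0$, (7) gives
$$\frac{\pi_v(\theta)}{\pi_v(\theta_0)}=e^{-MF(\theta/M)}\det(\Omega/M)^{-N}e^{\langle v,x\rangle}. \tag{8}$$

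The function $F$ is convex and attains its minimum $0$ at $(0,I)$, with a positive definite Hessian there. So there is $c_1>0$ such that
$$MF(\theta/M)\ge2c_1\min\{|x|^2/M,\ |x|\} \tag{9}$$
for all $x$. Also, $MF(\theta/M)\le C|x|^2/M$ for $|x|\le M/2$.

**Step 2: Smoothing.** Let $\delta=c_2/\ell$ for a small constant $c_2$. Let $\chi$ be the law of a vector $v$ whose coordinates are independent sums of $10N$ independent uniform variables on $[-\delta,\delta]$. On its support, $|v|\le10c_2\sqrt{DN/M}$.

The distributional derivative of one uniform density is a signed measure of norm $1/\delta$. Placing each derivative on a different convolution factor gives
$$\|\partial^{\mathbf j}\chi\|\le\delta^{-|\mathbf j|}\qquad\text{whenever }\max_i j_i\le10N. \tag{10}$$

The Laplace transform of $\chi$ is
$$\zeta(x)=\prod_{i=1}^D\Big(\frac{\sinh(\delta x_i)}{\delta x_i}\Big)^{10N}.$$
Since $0\le\log(\sinh(t)/t)\le\min\{t^2,|t|\}$, we can fix $c_2$ so small that $0\le\log\zeta(x)\le c_1\min\{|x|^2/M,|x|\}$ and that $\chi$ is supported in $\{|v|\le c_0\}$. By Step 1, the function $w(x)=e^{-MF(\theta/M)}\zeta(x)$ then satisfies
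$$w(x)\le e^{-c_1\min\{|x|^2/M,\,|x|\}}\ \text{ for all }x,\qquad w(x)\ge c\ \text{ for }|x|\le\sqrt M. \tag{11}$$

**Step 3: Concentration.** Let $T_{2N+1}$ be the Chebyshev polynomial of degree $2N+1$, and put
$$K(t)=\Big(\frac{T_{2N+1}(t)}{(2N+1)t}\Big)^4 .$$
This non-negative polynomial has degree $8N$, and the absolute values of its coefficients sum to at most $e^{CN}$. The identity $|T_{2N+1}(\sin\phi)|=|\sin((2N+1)\phi)|$ gives
$$K(t)\ge c\ \text{ for }|t|\le\tfrac1{3N},\qquad K(t)\le\min\{1,(N|t|)^{-4}\}\ \text{ for }|t|\le1.$$
For $|t|\ge1$, we have $K(t)\le(2|t|)^{8N}$. With $A=\max\{3,32D/c_1\}$, define
$$J(x)=\prod_{i=1}^DK\Big(\frac{x_i}{A\ell}\Big),\qquad Z=\int wJ\,dx.$$
Both $w$ and $J$ are at least $c$ on $\{|x|\le\rho\}$, so $Z\ge c\rho^D$.

On the cube $\|x\|_\infty\le A\ell$, we have $w\le1$ and $J\le\prod_i\min\{1,(A\rho/|x_i|)^4\}$. The cube therefore contributes at most $C\rho^{D+1}$ to $\int|x|\,wJ\,dx$.

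If $\|x\|_\infty=t\ell$ with $t\ge A$, then $w\le e^{-c_1Nt}$ by (11), while $J\le(2t/A)^{8ND}\le e^{c_1Nt/2}$. The complement of the cube thus contributes at most
$$C\ell^{D+1}\int_0^\infty t^De^{-c_1Nt/2}\,dt\le C\rho^{D+1}.$$
Hence $Z$ is finite, and $wJ/Z$ is the density of a probability measure $R$ on $\mathcal G$ with $\mathbb E_R|x|\le C\rho$.

For $|x|\le M/2$, using $M\ge k$,
$$\mathrm{KL}(p_0\|p_\theta)=\frac12\Big(\operatorname{tr}\frac\Omega M-d-\log\det\frac\Omega M+\frac{\eta^\top\Omega^{-1}\eta}k\Big)\le\frac{C|x|^2}{kM}.$$
Pinsker's inequality gives $\mathrm{TV}(p_\theta,p_0)\le C|x|/\sqrt{kM}$. For $|x|>M/2$, this bound is trivial once $C\ge2$. Consequently,
$$\mathbb E_R\,\mathrm{TV}(p,p_0)\le\frac{C\rho}{\sqrt{kM}}=\frac C{\sqrt{kN}}.$$

**Step 4: Representation as a signed mixture.** The polynomial $P(x)=\det(\Omega/M)^NJ(x)$ has degree at most $10N$ in each coordinate. As a polynomial in $x/\ell$, its coefficients have absolute sum at most $e^{CN}$, because $\ell\le M$. By (10), $\sigma=P(-\partial)\chi$ is a signed measure with $\|\sigma\|\le e^{CN}$, supported within the support of $\chi$.

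Its Laplace transform is $P\zeta$. By (8),
$$\frac{w(x)J(x)}Z=\int\pi_v(\theta)\,da(v),\qquad\text{where}\quad da(v)=\frac{d\sigma(v)}{Z\,\pi_v(\theta_0)}.$$
It remains to show that $Z\pi_v(\theta_0)\ge e^{-CN}$ on the support of $\chi$.

Stirling's formula gives $2^{dn/2}\Gamma_d(n/2)\le C(n/e)^{dn/2}n^{-d(d+1)/4}$ for $n\ge d$. Substituting into (7),
$$\pi_0(\theta_0)\ge c\Big(\frac Mn\Big)^{dn/2-d(d+1)/4}e^{-d(M-n)/2}M^{-D/2}\ge c\,e^{-dN}M^{-D/2}.$$
Moreover, $\log\det\Psi\ge\operatorname{tr}(V-I)-C|v|^2$ for $|v|\le c_0$. Since $|v|^2\le CN/M$ on the support of $\chi$,
$$\log\frac{\pi_v(\theta_0)}{\pi_0(\theta_0)}=\frac n2\log\det\Psi-\frac M2\operatorname{tr}(V-I)\ge-C(M-n)|v|-Cn|v|^2\ge-CN.$$
Together with $Z\ge c(M/N)^{D/2}$, this yields $Z\pi_v(\theta_0)\ge e^{-CN}$. Hence $\|a\|\le e^{CN}$, which completes the proof. ∎
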